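\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The $b$-matching graph Laplacian: spectral convergence on manifolds\\ and stability under heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
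\maketitle

\begin{abstract}
\noindent
The $b$-matching graph of a data set is the $k$-regular graph of least total squared edge length. Its adjacency matrix, divided by $k$, is a sparse bi-stochastic matrix. We find the continuum limit of this graph for $n$ i.i.d.\ samples from a positive $C^4$ density $p$ on a closed manifold of dimension $d\ge2$, throughout the range $\log n\ll k\ll n$. Any fixed number of eigenvalues and eigenvectors of its Laplacian converge with error $O((k/n)^{2/d}+\sqrt{\log n/k})$. The limit is the Laplace--Beltrami operator of the conformal metric in which the data are uniform, and a data-driven reweighting of the edges gives the weighted Laplacian $\Delta_p$ instead. Consistency survives arbitrary per-sample offsets in the squared distances, together with arbitrary changes to $o(k^2)$ of them, and the order $k^2$ is sharp. As a consequence, it holds under any additive noise whose cross terms in the squared distances tend to zero in probability, uniformly over pairs, provided that $k/n\to0$ slowly enough. This requires no moments, no independence of the noise and no uncorrupted samples. We give such a noise for which the Sinkhorn-normalized Gaussian graph Laplacian fails at every bandwidth $\epsilon\le1$. The main step is an $\infty$-norm estimate for the dual potentials of the matching problem, proved by a maximum principle along cycles of length five.
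\end{abstract}

\section{Introduction}

Spectral embedding and diffusion methods \cite{BN03,CL06} read the geometry of a data set from the Laplacian of a neighborhood graph. High-dimensional noise interferes with the construction of that graph. If the observations are $\tilde x_i=x_i+\xi_i$, then
\begin{equation}\label{eq:expand}
|\tilde x_i-\tilde x_j|^2=|x_i-x_j|^2+|\xi_i|^2+|\xi_j|^2+r_{ij},\qquad
r_{ij}=2(x_i-x_j)^T(\xi_i-\xi_j)-2\xi_i^T\xi_j .
\end{equation}
The cross terms $r_{ij}$ are typically small in high dimension. The offsets $|\xi_i|^2$ are not, and when they vary with $i$ they change which samples appear to be neighbors.

Bi-stochastic normalization of the Gaussian kernel absorbs these offsets into its scaling factors \cite{LCK21}. Cheng and Landa \cite{ChL22} proved that the resulting graph Laplacian converges point-wise to a manifold Laplacian when a positive proportion of the samples is clean and $\max_{i\ne j}|r_{ij}|$ is small compared with $\epsilon^{3/2}$, where $\epsilon$ is the bandwidth. Among the directions they left open are eigen-convergence, $\infty$-norm control of the scaling factors, and noise outside their assumption. The last direction meets an obstacle. The Gaussian kernel exponentiates $r_{ij}$, so a few large cross terms can take up a whole row of the matrix. Heavy-tailed or sparse noise produces such terms, for example when two images have the same defective pixel.

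This suggests keeping the bi-stochastic constraint, which removes the offsets, and bounding every entry by $1/k$, which limits the influence of any one pair. Minimizing the total squared distance under these constraints, with entries in $\{0,1/k\}$, gives the minimum-cost $k$-regular graph. This is the \emph{$b$-matching graph}, proposed for spectral clustering and semi-supervised learning by Jebara and co-authors \cite{JS06,JWC09}. We are not aware of a previous continuum limit for it, even on clean data. The difficulty is that each edge is decided by a global combinatorial optimization, and a change to one distance can propagate along arbitrarily long alternating paths.

For data on a closed manifold of dimension $d\ge2$, this paper makes three contributions.
\begin{itemize}
\item[-] We show that every exact minimizer is close to an explicit geometric graph, through a uniform estimate of the dual potentials.
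\item[-] We prove eigen-convergence with rates, down to degrees $k\gg\log n$.
\item[-] We replace the uniform bound on $r_{ij}$ by a bound on most pairs, and we show by an example that Gaussian bi-stochastic normalization does not permit this replacement.
\end{itemize}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:matching} analyzes the matching problem, Section \ref{sec:conv} its Laplacian, and Section \ref{sec:noise} the noise models. Limitations are discussed in Section \ref{sec:discuss}, and the proofs are collected in Section \ref{sec:proofs}.

\subsection{Main results}

Let the clean samples be i.i.d.\ with a positive $C^4$ density on a closed manifold of dimension $d\ge2$. Let $\log n\ll k\ll n$, and let $h\asymp(k/n)^{1/d}$ be the typical edge length, so that $h^2$ plays the role of $\epsilon$. The size of the cross terms is measured by one number $\gamma$ (Definition \ref{def:adm}), which ignores the offsets and allows some cross terms to be unbounded.

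\begin{itemize}
\item For small $\gamma$, Theorem \ref{thm:spec} bounds the error of any fixed number of eigenvalues and eigenvectors by
\[
O\Big(h^2+\sqrt{\frac{\log n}{k}}+\gamma\Big).
\]
On clean data with the best choice of $k$, this is $O((\log n/n)^{2/(d+4)})$. The bound holds on an event determined by the clean samples alone, so the noise may be chosen adversarially.

\item If $|r_{ij}|\le\varepsilon_z$ for all but $N$ pairs, one can take $\gamma=\varepsilon_z/h^2+(2N/k^2)^{1/3}$ when this is small (Corollary \ref{cor:adv}). If one only knows that $\Prob(|r_{ij}|>\vartheta)\le\vartheta$ for each pair, consistency holds once $k\gg n\sqrt\vartheta$ (Corollary \ref{cor:prob}). For i.i.d.\ noisy samples whose cross terms are $o(h^2)$ in a conditional $L^q$ norm with $q>d/2+1$, no further lower bound on $k$ is needed (Corollary \ref{cor:mom}).

\item Proposition \ref{prop:spike} gives a centered noise, affecting one coordinate per corrupted sample, under which the $b$-matching Laplacian is consistent for $n^{3/4}\ll k\ll n$. Under the same noise, the Gaussian bi-stochastic Laplacian has at least $\sqrt n$ eigenvalues tending to zero at every bandwidth $\epsilon\le1$.
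\end{itemize}

\subsection{Notations}

The letters $c,C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend on the manifold and the density, and on other fixed objects named in a statement. They never depend on $n$, $k$, the noise or the dimension of the noise. We write $a\ll b$ for $a/b\to0$, and $O_P$ for boundedness in probability. A \emph{pair} $ij$ is an unordered pair of distinct indices in $[n]=\{1,\dots,n\}$, and its \emph{length} is the clean distance $|x_i-x_j|$. The set $B(x,s)$ is the Euclidean ball intersected with the manifold. Functions are identified with their vectors of values at the clean samples, and $\langle f,v\rangle_n=n^{-1}\sum_if_iv_i$, with norm $\|\cdot\|_n$. The diagonal matrix of row sums of $W$ is $D(W)$.

\subsection{Related works}

\paragraph{Convergence of graph Laplacians.}
Point-wise limits for variable-bandwidth and $k$-nearest-neighbor ($k$NN) graphs were computed in \cite{THJ10}, and the conformal metric that appears below is discussed in \cite{BS19}. Calder and Garc\'ia Trillos \cite{CGT22} proved eigen-convergence for $k$NN graphs at rate $n^{-1/(d+4)}$, up to logarithms. For fixed-bandwidth graphs on clean data, Garc\'ia Trillos, Li and Venkatraman \cite{GLV25} obtained the rate $n^{-2/(d+4)}$ up to logarithms, and Divol \cite{Div26} bounded the stochastic error under much weaker geometric assumptions. We take from these last two works the idea of measuring the residual in the dual of the energy norm. In all of them the edges are given by an explicit local rule.

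\paragraph{Bi-stochastic normalization and noise.}
Limits of the Sinkhorn-normalized Gaussian kernel are studied in \cite{MC19,WR21,ChL22}. Its robustness to heteroskedastic noise is due to Landa, Coifman and Kluger \cite{LCK21}, and \cite{LC23} uses it to estimate densities and noise magnitudes. In \cite{ChL22}, scaling factors are compared in 2-norm by using that the Gaussian kernel is positive semi-definite. That property is not available here.

\paragraph{Sparse bi-stochastic graphs.}
The closest work concerns quadratically regularized optimal transport \cite{MZ22,ZMMS23}. That construction is also sparse and insensitive to offsets, and its Laplacian limit is derived there from a first-order approximation of the optimal potential. It has no cap of size $1/k$ on the entries. The linear relaxation of $b$-matching is a discrete case of the capacity-constrained transport problem of Korman and McCann \cite{KM15}. For the integral problem we use the polyhedral theory of Edmonds and Johnson \cite{EJ70,Sch03}.

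\section{Preliminaries}\label{sec:prelim}

\subsection{Manifold data and limiting operators}

\begin{assumption}[A1]
$\calM$ is a fixed smooth, compact, connected submanifold of $\R^{m_0}$, with no boundary and of dimension $d\ge2$.
\end{assumption}

\begin{assumption}[A2]
The clean samples $x_1,\dots,x_n$ are i.i.d.\ with law $\mu=p\,dV$, where $p\in C^4(\calM)$ is strictly positive.
\end{assumption}

Noise vectors may live in any $\R^m\supset\R^{m_0}$, and $m$ may depend on $n$. For $\alpha\in\{0,1\}$ define
\[
\calL_\alpha f=-\frac1p\,\mathrm{div}\big(p^{\,1-2(1-\alpha)/d}\,\nabla f\big).
\]
Then $-\calL_0$ is the Laplace--Beltrami operator of $p^{2/d}$ times the induced metric, whose volume measure is $\mu$. The operator $-\calL_1=\Delta+\nabla\log p\cdot\nabla=\Delta_p$ is the limit found in \cite{ChL22}. We write $0=\lambda_1<\lambda_2\le\cdots$ for the eigenvalues of $\calL_\alpha$ and $\psi_1,\psi_2,\dots$ for an $L^2(\mu)$-orthonormal eigenbasis. By Schauder estimates, $\psi_l\in C^4(\calM)$.

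Let $\omega_d$ be the volume of the unit ball of $\R^d$. For an integer $k$, set
\[
h=\Big(\frac{k}{n\omega_d}\Big)^{1/d},\qquad \rho(x)=h\,p(x)^{-1/d},\qquad \delta_0=h^2+\sqrt{\frac{\log n}{k}} .
\]
The ball $B(x,\rho(x))$ contains about $k$ samples.

\subsection{Observed dissimilarities}

The input is a symmetric matrix $Y$, for instance $Y_{ij}=|\tilde x_i-\tilde x_j|^2$. Put $\ell_{ij}=1+|x_i-x_j|^2/h^2$.

\begin{definition}[$\gamma$-admissible matrix]\label{def:adm}
Let $\gamma\ge0$. The matrix $Y$ is $\gamma$-admissible if there are numbers $a_i\in\R$ and a set $\calZ\subset[n]$ with $|\calZ|\le\gamma^2k$ for which the following holds. Write
\begin{equation}\label{eq:Y}
Y_{ij}=|x_i-x_j|^2+a_i+a_j+r_{ij},
\end{equation}
and let $\calB$ be the set of pairs disjoint from $\calZ$ with $|r_{ij}|>\gamma h^2\ell_{ij}$. Then each index belongs to at most $\gamma k$ pairs of $\calB$, and $\sum_{ij\in\calB}\ell_{ij}\le\gamma^2nk$.
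\end{definition}

Nothing is assumed about the $a_i$, about the rows in $\calZ$, or about the size of $r_{ij}$ on $\calB$. A pair is \emph{good} if it is disjoint from $\calZ$ and not in $\calB$. For $\gamma\le1$, an index outside $\calZ$ belongs to at most $2\gamma k$ pairs that are not good.

\section{The $b$-matching problem and its potentials}\label{sec:matching}

\begin{problem}[$b$-matching]\label{prob}
Given integer degrees $k_1,\dots,k_n$, minimize $\sum_{i<j}Y_{ij}A_{ij}$ over symmetric matrices with $A_{ii}=0$ and $\sum_jA_{ij}=k_i$. In the \emph{integral} form $A_{ij}\in\{0,1\}$, and in the \emph{relaxed} form $A_{ij}\in[0,1]$.
\end{problem}

The case of main interest is $k_i=k$ for all $i$. For $k<n$ the relaxed form is then feasible, and so is the integral form when $nk$ is even. Both can be solved in polynomial time \cite{Sch03}. The offsets in \eqref{eq:Y} add the constant $\sum_ik_ia_i$ to the objective, so they have no effect on the minimizers.

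The role of the Sinkhorn scaling factor is played by a vector of thresholds.

\begin{lemma}[Potentials]\label{lem:pot}
For every minimizer $A$ of Problem \ref{prob} there are $\phi\in\R^n$ and a forest $F$ on $[n]$ such that, for all pairs $ij\notin F$,
\begin{equation}\label{eq:cs}
A_{ij}=1\ \text{ if }\ Y_{ij}<\phi_i+\phi_j,\qquad A_{ij}=0\ \text{ if }\ Y_{ij}>\phi_i+\phi_j .
\end{equation}
In the relaxed form one can take $F=\emptyset$.
\end{lemma}

We call any such $\phi$ a \emph{potential} of $A$, with $F=\emptyset$ required in the relaxed form.

\subsection{Population potential}

The candidate limit of $\phi_i-a_i$ is $\rho(x_i)^2/2$. Accordingly, define
\[
\Phi(x,y)=\frac{|x-y|^2-\frac12\rho(x)^2-\frac12\rho(y)^2}{h^2},\qquad
\bar W(x,y)=\Big(\frac{\rho(x)^2+\rho(y)^2}{2h^2}\Big)^{-\alpha}\one\{\Phi(x,y)\le0\}.
\]
For $i\ne j$ put $\Phi_{ij}=\Phi(x_i,x_j)$, $\bar A_{ij}=\one\{\Phi_{ij}\le0\}$ and $\bar W_{ij}=\bar W(x_i,x_j)$. The matrices $\bar A$ and $\bar W$ have zero diagonal.

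\begin{lemma}[Population expansions]\label{lem:pop}
Under (A1)(A2), the following hold for small $h$, uniformly in $x\in\calM$.

(i) If $|t|\,p(x)^{2/d}\le3/4$, then $\frac nk\,\mu\{y:\Phi(x,y)\le t\}=(1+t\,p(x)^{2/d})^{d/2}+O(h^2)$.

(ii) For fixed $f\in C^4(\calM)$,
\[
\frac{2(d+2)n}{kh^2}\int\bar W(x,y)\big(f(x)-f(y)\big)\,d\mu(y)=\calL_\alpha f(x)+O(h^2).
\]
\end{lemma}

Whether a pair is an edge is in doubt only near $\Phi=0$. We therefore introduce an outer shell, an inner shell and an annulus around each sample:
\begin{gather*}
S_i^+(T)=\{j\ne i:0<\Phi_{ij}\le T\},\qquad S_i^-(T)=\{j\ne i:-T<\Phi_{ij}\le0\},\\
\Omega_i=\{j:\tfrac12\rho(x_i)\le|x_j-x_i|\le\tfrac32\rho(x_i)\}.
\end{gather*}
Let $c_0=\frac15(\max p)^{-1/d}$, so that $\rho\ge5c_0h$.

\begin{lemma}[Sample counts]\label{lem:count}
Under (A1)(A2) there are constants $t_*,K_0>0$, with $t_*(\max p)^{2/d}\le3/4$, such that for small $\delta_0$ the following hold on an event $E_{(1)}$ of probability at least $1-n^{-10}$.

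(i) For $x\in\calM$ and $c_0h/3\le s\le\mathrm{diam}\,\calM$, the ball $B(x,s)$ contains between $ck(s/h)^d$ and $Ck(s/h)^d$ samples.

(ii) If $|t|\,p(x_i)^{2/d}\le3/4$, then $\#\{j\ne i:\Phi_{ij}\le t\}=k\big[(1+t\,p(x_i)^{2/d})^{d/2}+O(\delta_0)\big]$.

(iii) $S_i^+(t_*)\subset\Omega_i$. For $l\in\Omega_i$, $T,T'\in[K_0\delta_0,t_*]$ and all four choices of signs,
\[
|S_i^\pm(T)\cap S_l^\pm(T')|\ge c\,TT'k .
\]
\end{lemma}

\subsection{Uniform consistency of the potentials}

The results from here to the end of Section \ref{sec:conv} are stated in the following setting. The constant $c_*>0$ is sufficiently small, and it depends only on $(\calM,p)$ unless we say otherwise.

\begin{assumption}[A3]
$Y$ is $\gamma$-admissible, $|k_i-k|\le\gamma k$ for all $i$, and $\delta:=\delta_0+\gamma\le c_*$. The matrix $A$ is a minimizer of Problem \ref{prob}, in either form.
\end{assumption}

On $E_{(1)}$ the conclusions hold simultaneously for all $\gamma$, $Y$, $(k_i)$ and $A$ that satisfy (A3).

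\begin{lemma}[Locality]\label{lem:local}
Under (A1)--(A3) and on $E_{(1)}$, every good pair with $A_{ij}>0$ has length at most $\Lambda h$, where $\Lambda$ is a constant.
\end{lemma}

We enlarge $\Lambda$ so that $\Phi(x,y)\le t_*$ implies $|x-y|\le\Lambda h$ and so that $\Lambda\ge\max(1,5c_0)$. A pair is \emph{short} if its length is at most $\Lambda h$. The discrepancy of row $i$ is
\[
\kappa_i=\frac1k\sum_j|A_{ij}-\bar A_{ij}| .
\]

\begin{theorem}\label{thm:pot}
Under (A1)--(A3) and on $E_{(1)}$, let $\phi$ be a potential of $A$. There is a set $R\subset[n]\setminus\calZ$, which omits at most $C\delta k$ of the samples in any ball of radius $\Lambda h$, such that
\[
\max_{i\in R}\big|\phi_i-a_i-\tfrac12\rho(x_i)^2\big|\le C\delta h^2,\qquad
\max_{i\in R}\kappa_i\le C\delta,\qquad
\frac1n\sum_{i=1}^n\kappa_i^2\le C\delta^2 .
\]
In the relaxed form, $R=[n]\setminus\calZ$.
\end{theorem}

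The idea of the proof is as follows. Suppose that the error of the potential takes its extreme value $+M$ at $i$. Since the degree of $i$ is fixed, most samples in a thin shell around $x_i$ must have error near $-M$. Most samples in their shells must then have error near $+M$, and so on. For $d\ge2$, a positive proportion of the nearby samples is reached both in two steps and in three, which forces $M$ to be small. The argument needs no a priori bound on $M$.

\begin{remark}[Early termination]
Suppose that some algorithm returns a vector $\phi$ for which the graph $\{ij:Y_{ij}\le\phi_i+\phi_j\}$ has all degrees within $\gamma k$ of $k$. This graph minimizes $\sum(Y_{ij}-\phi_i-\phi_j)A_{ij}$ entry by entry, so it solves the relaxed problem for its own degrees, with potential $\phi$. All our results apply to it. This is the counterpart of the approximate scaling in \cite{ChL22}, and it needs no constraint on $\phi$.
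\end{remark}

\subsection{Estimating the local radius}

A potential mixes $\rho(x_i)^2/2$ with the unknown offset $a_i$, but the two can be separated. Take a potential $\phi$ of the relaxed problem, and let $s_i$ be the $\lceil k/2\rceil$-th largest of the numbers $\phi_i+\phi_j-Y_{ij}$, $j\ne i$. Let $s_-$ and $s_+$ be the $k$-th smallest and the $k$-th largest of $s_1,\dots,s_n$. Define
\[
\hat\rho_i^2=\frac{\min\{\max\{s_i,s_-\},s_+\}}{1-2^{-2/d}} .
\]

\begin{lemma}\label{lem:radius}
Under (A1)--(A3) and on $E_{(1)}$, we have $ch^2\le\hat\rho_i^2\le Ch^2$ for all $i$, and $|\hat\rho_i^2-\rho(x_i)^2|\le C\delta h^2$ for $i\notin\calZ$.
\end{lemma}

Thus, uniformly over $i\notin\calZ$, the number $(h/\hat\rho_i)^d$ estimates $p(x_i)$ within $O(\delta)$, and $\phi_i-\hat\rho_i^2/2$ estimates $a_i$ within $O(\delta h^2)$.

\section{Convergence of the graph Laplacian}\label{sec:conv}

For $\alpha\in\{0,1\}$ define
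\[
W_{ij}=A_{ij}\Big(\frac{\hat\rho_i^2+\hat\rho_j^2}{2h^2}\Big)^{-\alpha},\qquad
\hat L=\frac{2(d+2)}{kh^2}\big(D(W)-W\big).
\]
For $\alpha=0$ this is a multiple of the unweighted Laplacian of the $b$-matching graph. For both values of $\alpha$, the dimension $d$ enters only through a global factor, so it is not needed to compute eigenvectors. The energy and its norm are
\[
\calE(f,v)=\langle\hat Lf,v\rangle_n=\frac{d+2}{nkh^2}\sum_{i,j}W_{ij}(f_i-f_j)(v_i-v_j),\qquad
\|v\|_\calE^2=\calE(v,v)+\|v\|_n^2 .
\]

\begin{proposition}[Consistency in the dual energy norm]\label{prop:cons}
Assume (A1)(A2), fix $f\in C^4(\calM)$, and let $\delta_0\le c_*$. There is an event $E_f$ of probability at least $1-n^{-10}$, determined by the clean samples, such that on $E_{(1)}\cap E_f$ and under (A3),
\[
|\calE(f,v)-\langle\calL_\alpha f,v\rangle_n|\le C_f\,\delta\,\|v\|_\calE\qquad\text{for all }v\in\R^n .
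\]
\end{proposition}

Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $\hat L$, with eigenvectors $\hat\psi_l$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$.

\begin{theorem}\label{thm:spec}
Assume (A1)(A2), and fix $\alpha\in\{0,1\}$ and $l_0\in\mathbb N$. There are $c_*,C>0$, depending only on $(\calM,p,l_0)$, such that the following holds with probability at least $1-n^{-9}$ over the clean samples. Whenever (A3) is satisfied and $l\le l_0$, there is an eigenfunction $\psi$ of $\calL_\alpha$, with eigenvalue $\lambda_l$ and unit $L^2(\mu)$-norm, such that
\begin{equation}\label{eq:main}
|\hat\lambda_l-\lambda_l|+\|\hat\psi_l-\psi\|_\calE\le C\Big(\Big(\frac kn\Big)^{2/d}+\sqrt{\frac{\log n}{k}}+\gamma\Big).
\end{equation}
\end{theorem}

\begin{remark}[Rate]
For $\gamma=0$ and $k\asymp n^{4/(d+4)}(\log n)^{d/(d+4)}$, the error is $O((\log n/n)^{2/(d+4)})$. The exponent is the one proved in \cite{GLV25} for fixed-bandwidth graphs. We assume more smoothness of $p$ than that work does, and we make no claim of minimax optimality.
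\end{remark}

\section{On data with heavy-tailed noise}\label{sec:noise}

In this section (A1)(A2) hold, $k_i=k$ for all $i$, and $\log n\ll k\ll n$. We write $\mathrm{Err}$ for the maximum over $l\le l_0$ of the left-hand side of \eqref{eq:main}, with the best choice of $\psi$.

\subsection{Arbitrary corruption of a few entries}

\begin{corollary}\label{cor:adv}
With probability at least $1-n^{-9}$, the following holds for all $\varepsilon_z,N\ge0$ and every $Y$ of the form \eqref{eq:Y} with $|r_{ij}|\le\varepsilon_z$ for all but $N$ pairs:
\[
\mathrm{Err}\le C\Big(\delta_0+\frac{\varepsilon_z}{h^2}+\Big(\frac{N}{k^2}\Big)^{1/3}\Big),
\]
provided that the quantity in parentheses is below a small constant.
\end{corollary}

The case $N=0$ is the uniform bound on cross terms assumed in \cite{ChL22}, without the requirement that some samples be clean.

\begin{remark}[The order $k^2$ is sharp]
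Choose $k+1$ indices and lower $Y_{ij}$ by a large amount on the $\binom{k+1}2$ pairs among them. If $nk$ is even and $n\ge2k+2$, the other indices carry a $k$-regular graph. Every integral minimizer then has the chosen clique as a connected component, and $\hat\lambda_2=0$.
\end{remark}

\subsection{Random noise}

Now let $Y_{ij}=|\tilde x_i-\tilde x_j|^2$, with $r_{ij}$ as in \eqref{eq:expand}. The law of the noise may depend on $n$.

\begin{corollary}[Cross terms small in probability]\label{cor:prob}
Suppose that $\Prob(|r_{ij}|>\vartheta)\le\vartheta$ for every pair and that $k\gg n\sqrt\vartheta$. Then
\[
\mathrm{Err}=O_P\big(\delta_0+(\vartheta n^2/k^2)^{1/3}\big),
\]
which tends to zero. The joint law of the noise and the clean data is otherwise arbitrary.
\end{corollary}

\begin{remark}[Second moments]
Suppose that the $(x_i,\xi_i)$ are independent and that $\E[\xi_i\xi_i^T\mid x_i]\preceq\sigma^2I_m/m$ for a fixed $\sigma$. Then $\E r_{ij}^2\le C(\sigma^2+\sigma^4)/m$, and Chebyshev's inequality gives $\vartheta$ of order $m^{-1/3}$. Consistency follows for $k/n\gg m^{-1/6}$. The dimension $m$ may grow arbitrarily slowly with $n$.
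\end{remark}

Corollary \ref{cor:prob} needs a large degree when $\vartheta$ decays slowly. A conditional moment bound at scale $h^2$ covers the whole range of $k$.

\begin{corollary}[Finitely many moments]\label{cor:mom}
Suppose that the $(x_i,\xi_i)$ are i.i.d.\ and that $\E[\,|r_{12}|^q\mid x_1,\xi_1,x_2]\le\tau^q$ almost surely, for a fixed $q>d/2+1$. If $\tau\ll h^2$, then
\[
\mathrm{Err}=O_P\big(\delta_0+(\tau/h^2)^{q/(q+2)}\big).
\]
\end{corollary}

For example, let $\xi_i$ be orthogonal to $\R^{m_0}$, with $|\xi_i|\le\sigma$ and $\E[|e^T\xi_i|^q\mid x_i]\le(\sigma/\sqrt m)^q$ for all unit vectors $e$. Then the moment bound holds with $\tau=2\sigma^2/\sqrt m$.

\subsection{Comparison with the Gaussian kernel}

Fix an open set $U\subset\calM$ with $0<\mu(U)<1$. Append $m_1=\lfloor\sqrt n\rfloor$ coordinates to $\R^{m_0}$. Let the $\zeta_i$ be i.i.d., independent of the data, and uniform on the $2m_1$ signed basis vectors of these new coordinates. Set
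\begin{equation}\label{eq:spike}
\xi_i=\sigma\,\one_U(x_i)\,\zeta_i,\qquad \sigma^2\ge20\log n .
\end{equation}

\begin{proposition}\label{prop:spike}
Under \eqref{eq:spike}, $\mathrm{Err}\to0$ in probability whenever $n^{3/4}\ll k\ll n$. In contrast, both of the following hold with probability tending to one.

(i) Take any $\epsilon\in(0,1]$ and any positive vector $\eta$ such that the zero-diagonal matrix $G_{ij}=\eta_i\eta_je^{-Y_{ij}/4\epsilon}$ has row sums in $[\frac12,2]$. Then $\epsilon^{-1}(D(G)-G)$ has at least $2m_1+1$ eigenvalues in $[0,288n^{-2}]$.

(ii) If $2\sqrt n\le k\ll n$, then for every $i$ with $x_i\in U$, at least half of the $k$ nearest neighbors of $\tilde x_i$ have their clean positions outside $U$.
\end{proposition}

Part (i) comes from the rare large cross terms, and part (ii) from the offsets. The $b$-matching graph tolerates the two together.

\section{Discussion}\label{sec:discuss}

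The restriction $d\ge2$ is essential to our proof. On a curve a shell consists of two short arcs, and walks of two and of three steps end in different places. We do not know the correct stability statement for $d=1$. Manifolds with boundary are not covered either, because $\rho^2/2$ is not an approximate potential near the boundary.

The theory allows only $o(k)$ rows of $Y$ to be entirely wrong, and the clique example shows that $k+1$ such rows can disconnect the graph. To tolerate more, one would have to detect and discard them. We have not optimized the exponents in Corollaries \ref{cor:adv}--\ref{cor:mom}.

The paper is theoretical and reports no experiments. The graph is sparse, but its definition involves all pairs. A subquadratic construction that keeps the invariance under offsets would be useful.

\section{Proofs}\label{sec:proofs}

We use the following form of Bernstein's inequality. If $|H|\le1$ and $H$ vanishes outside a ball of radius $O(h)$, then with probability at least $1-n^{-20}$,
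\begin{equation}\label{eq:bern}
\Big|\sum_jH(x_j)-n\int H\,d\mu\Big|\le C\sqrt{k\log n}\le C\delta_0k .
\end{equation}
By conditioning, $H$ may also depend on one or two of the samples. Note that $\delta^2k\ge\log n$, and that $\delta\le c_*$ forces $n$ and $k$ to be large and $h$ to be small.

\subsection{Proofs in Section \ref{sec:matching}}

\subsubsection{Proofs of Lemmas \ref{lem:pot}, \ref{lem:pop} and \ref{lem:count}}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
In the relaxed form, let $\phi$ be the Lagrange multipliers of the degree constraints. Then $A$ minimizes
\begin{equation}\label{eq:lagr}
\sum_{i<j}(Y_{ij}-\phi_i-\phi_j)X_{ij}
\end{equation}
subject only to $0\le X_{ij}\le1$, which gives \eqref{eq:cs}.

For the integral form we use the description of the $b$-factor polytope \cite{EJ70}, \cite[Chapter 33]{Sch03}. The convex hull of the feasible integral matrices is defined by the degree constraints, the bounds $0\le X_e\le1$, and the inequalities
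\begin{equation}\label{eq:odd}
\sum_{e\in\partial I\setminus P}X_e+\sum_{e\in P}(1-X_e)\ge1 .
\end{equation}
Here $I\subset[n]$, $\partial I$ is the set of pairs with exactly one end in $I$, and $P\subset\partial I$ is any set for which $\sum_{i\in I}k_i+|P|$ is odd. By linear programming duality, there is $\phi$ such that $A$ minimizes \eqref{eq:lagr} subject only to the bounds and \eqref{eq:odd}.

A $0$--$1$ matrix can violate \eqref{eq:odd} only if its edges in $\partial I$ are exactly $P$. In that case the sum of its degrees over $I$ has the parity of $|P|$. Hence \eqref{eq:odd} holds for every graph whose degrees are congruent to the $k_i$ modulo $2$.

Let $F$ be the set of pairs that violate \eqref{eq:cs}. If $F$ contained a cycle, replacing $A_e$ by $1-A_e$ along that cycle would preserve the parity of every degree and strictly decrease \eqref{eq:lagr}. So $F$ is a forest.
\end{proof}

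\begin{proof}[Proof of Lemma \ref{lem:pop}]
The sets involved lie within $Ch$ of $x$. Write $y=\exp_x(hs\theta)$, with $s\ge0$ and $\theta$ a unit tangent vector. Then
\[
\Phi(x,y)=h^{-2}|x-\exp_x(hs\theta)|^2-\tfrac12p(x)^{-2/d}-\tfrac12p(y)^{-2/d}
\]
extends to a $C^4$ function of $(h,s)$ for $h$ in a two-sided neighborhood of $0$. It equals $s^2-p(x)^{-2/d}$ at $h=0$, and it is unchanged under $(h,\theta)\mapsto(-h,-\theta)$. By the implicit function theorem, $\{\Phi\le t\}=\{s\le s_*(h,\theta)\}$, where $s_*$ is $C^4$ in $h$ and has the same symmetry. Thus, for any $C^4$ function $g$,
\[
I_g(h)=h^{-d}\int_{\{\Phi(x,\cdot)\le t\}}g\,d\mu
\]
extends to an even $C^4$ function of $h$, with bounds uniform in $x$ and $t$. For $g=1$ we have $I_1(0)=\omega_d(1+t\,p(x)^{2/d})^{d/2}$. Since $k/n=\omega_dh^d$, this proves (i).

For (ii), take $t=0$, and let $g(y)$ be $f(x)-f(y)$ times the smooth factor in $\bar W(x,y)$, which does not depend on $h$. Then $I_g(0)=0$. By evenness, the left-hand side of (ii) equals $\mathcal Tf(x)+O(h^2)$ for a continuous function $\mathcal Tf$ that does not depend on $h$. To identify it, integrate against a smooth function $f'$ and symmetrize:
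\begin{align*}
\int f'\,\mathcal Tf\,d\mu&=\lim_{h\to0}\frac{d+2}{\omega_dh^{d+2}}\iint\bar W(x,y)(f(x)-f(y))(f'(x)-f'(y))\,d\mu(x)\,d\mu(y)\\
&=\int p^{-2(1-\alpha)/d}\,\nabla f\cdot\nabla f'\,d\mu .
\end{align*}
We used $\int_{|z|\le s}z_1^2\,dz=\omega_ds^{d+2}/(d+2)$. Hence $\mathcal Tf=\calL_\alpha f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Part (i) follows from $\mu(B(x,s))\asymp s^d$ and Chernoff's bound, applied to dyadic radii and to centers in a net of mesh $c_0h/12$. For (ii), apply \eqref{eq:bern} and Lemma \ref{lem:pop}(i) on a grid of values of $t\,p(x_i)^{2/d}$ of mesh at most $1/n$, and use monotonicity in $t$.

For (iii), the inclusion $S_i^+(t_*)\subset\Omega_i$ holds for small $t_*$ and $h$, because $\rho(y)=\rho(x_i)(1+O(h))$ when $|y-x_i|\le Ch$. Now condition on $x_i$ and $x_l$. Use the coordinates $y=\exp_{x_i}(\rho(x_i)z)$ with $|z|\le3$, and let $z_l$ be the coordinate of $x_l$. Up to errors that are $O(h)$ in $C^2$,
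\[
p(x_i)^{2/d}\,\Phi(x_i,y)=|z|^2-1,\qquad p(x_i)^{2/d}\,\Phi(x_l,y)=|z-z_l|^2-1 .
\]
We have $0.4\le|z_l|\le1.6$ and $d\ge2$. The two unit spheres therefore meet, and their normals at a common point make an angle bounded away from $0$ and $\pi$. By the inverse function theorem, the functions $\Phi(x_i,\cdot)$ and $\Phi(x_l,\cdot)$, completed by $d-2$ affine functions of $z$, form a uniformly bi-Lipschitz chart whose image contains a fixed cube around the origin.

It follows that, for $T,T'\le t_*$ with $t_*$ small, the region that defines the intersection of the two shells has $\mu$-measure at least $cTT'h^d$. Its expected number of samples is at least $cTT'k\ge cK_0^2\log n$. For large $K_0$, Chernoff's bound gives at least half this number, except with probability $n^{-20}$. A union bound over $i$, $l$, the signs and dyadic $T,T'$ finishes the proof, since the shells increase with their width.
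\end{proof}

\subsubsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
We may assume that $a_i=0$ for all $i$ and that $\gamma\le1/10$. A good pair then satisfies
\begin{equation}\label{eq:good}
\big|Y_{ij}-|x_i-x_j|^2\big|\le\tfrac1{10}\big(h^2+|x_i-x_j|^2\big).
\end{equation}
Let $i_1,j_1,\dots,i_N,j_N$ be distinct indices, with $N\ge2$ and $i_{N+1}=i_1$. If $A_{i_\nu j_\nu}>0$ and $A_{j_\nu i_{\nu+1}}<1$ for every $\nu$, then
\begin{equation}\label{eq:exch}
\sum_\nu Y_{i_\nu j_\nu}\le\sum_\nu Y_{j_\nu i_{\nu+1}} .
\end{equation}
Otherwise, moving weight from the first family of pairs to the second would lower the cost and keep the degrees.

For $i\notin\calZ$, say that $i$ \emph{blocks} $j$ if $j=i$, or $A_{ij}=1$, or $ij$ is not good. An index blocks at most $1+k+3\gamma k\le3k/2$ indices. So the pairs that meet an index blocked by $i$ have total $A$-weight at most $2k^2$.

Let $i_1j_1$ be a longest good pair of positive weight, and suppose that its length $L$ exceeds $\Lambda h$. Put $s=\theta L$. We will fix $\theta\in(0,1)$ small and then $\Lambda$ large, so that in particular $s\ge h$.

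\emph{Step 1.} Consider two balls of radius $s$ whose centers are at least $5s$ apart. We claim that the good pairs joining them have total weight at most $4k^2$. If not, choose one such pair $ij$ of positive weight, and then another, $i'j'$, with neither end blocked by $i$ or $j$. Label them so that $i$ and $i'$ are in the same ball. The pairs $ij$ and $i'j'$ have length at least $3s$. The pairs $ii'$ and $jj'$ are good, have weight less than $1$, and have length at most $2s$. By \eqref{eq:good}, this contradicts \eqref{eq:exch}.

\emph{Step 2.} Let $z\in\calM$. By Lemma \ref{lem:count}(i), the good pairs that meet $B(z,s)$ have total weight at least $c(\theta\Lambda)^dk^2$. Those of positive weight lie in $B(z,2L)$. The set $B(z,2L)\setminus B(z,6s)$ is covered by $C\theta^{-d}$ balls of radius $s$ with centers in that set. By Step 1, the good pairs contained in $B(z,6s)$ have total weight at least
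\begin{equation}\label{eq:many}
\big(c(\theta\Lambda)^d-C\theta^{-d}\big)k^2 .
\end{equation}

\emph{Step 3.} Geodesic and Euclidean distances on $\calM$ are comparable. So there are points $z_2=x_{j_1},z_3,\dots,z_N=x_{i_1}$ of $\calM$, with consecutive points at most $s$ apart and $N\le C/\theta$. Take $\Lambda$ so large that \eqref{eq:many} exceeds $4Nk^2$. For $\nu=2,\dots,N$ in turn, we can then choose a good pair $i_\nu j_\nu$ of positive weight in $B(z_\nu,6s)$, with neither end blocked by an end of an earlier pair.

Every pair $j_\nu i_{\nu+1}$ is good, has weight less than $1$, and has length at most $13s$. Now \eqref{eq:exch} and \eqref{eq:good} give $L^2/2\le CNs^2\le C\theta L^2$. This is false for small $\theta$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:pot}}

\begin{proof}
Set $u_i=h^{-2}(\phi_i-a_i-\frac12\rho(x_i)^2)$, so that
\begin{equation}\label{eq:red}
h^{-2}(Y_{ij}-\phi_i-\phi_j)=\Phi_{ij}-u_i-u_j+h^{-2}r_{ij}.
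\end{equation}
On short good pairs, $|r_{ij}|/h^2\le\delta_1:=(1+\Lambda^2)\delta$. By Lemma \ref{lem:count}(ii), for every $i$,
\begin{equation}\label{eq:counts}
\#\{j\ne i:\Phi_{ij}\le\pm t\}=k+O(tk),\qquad |S_i^\pm(t)|\le Ctk\qquad(\delta\le t\le t_*).
\end{equation}
The same lemma gives $ck\le|\Omega_i|\le Ck$.

\emph{Step 1: the regular indices.} Let $f_i$ be the number of short pairs of the forest $F$ that contain $i$. A forest has fewer edges than vertices on every nonempty vertex subset. Applying this to $[n]$ and to the samples in $B(x,2\Lambda h)$, we get
\begin{equation}\label{eq:forest}
\sum_if_i\le2n,\qquad\sum_{x_i\in B(x,\Lambda h)}f_i\le Ck .
\end{equation}
Let $R=\{i\notin\calZ:f_i\le\delta k\}$. A ball of radius $\Lambda h$ contains at most $|\calZ|+C/\delta\le C\delta k$ samples outside $R$. In the relaxed form $f_i=0$, so $R=[n]\setminus\calZ$.

For $i\notin\calZ$, let $J_i$ be the set of $j\in R$ for which $ij$ is short, good and not in $F$. By the previous count and Lemma \ref{lem:local},
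\begin{equation}\label{eq:J}
\#\{j\notin J_i:\ ij\text{ is short or }A_{ij}>0\}\le C\delta k+f_i .
\end{equation}
By \eqref{eq:cs} and \eqref{eq:red}, for $j\in J_i$,
\begin{equation}\label{eq:rule}
A_{ij}=1\ \text{ if }\ \Phi_{ij}<u_i+u_j-\delta_1,\qquad A_{ij}=0\ \text{ if }\ \Phi_{ij}>u_i+u_j+\delta_1 .
\end{equation}

\emph{Step 2: extreme values alternate.} Let $M=\max_{i\in R}|u_i|$ and $U^\pm(t)=\{i\in R:\pm u_i\ge M-t\}$. We claim that, for $\delta_1\le t\le T\le t_*/3$,
\begin{equation}\label{eq:step}
i\in U^\pm(t)\quad\Longrightarrow\quad\big|S_i^\pm(T)\setminus U^\mp(3T)\big|\le Ctk .
\end{equation}
By \eqref{eq:J}, it is enough to count the indices in $J_i$.

Let $i\in U^+(t)$. Then $u_i+u_j\ge-t$ for all $j\in J_i$. So \eqref{eq:rule} gives $A_{ij}=1$ whenever $j\in J_i$ and $\Phi_{ij}\le-3t$. By \eqref{eq:counts} and \eqref{eq:J}, there are at least $k-Ctk$ such $j$. If $j\in J_i\cap S_i^+(T)$ is not in $U^-(3T)$, then $u_i+u_j>2T\ge\Phi_{ij}+\delta_1$, and again $A_{ij}=1$. These two groups are disjoint, and the row sum is at most $k+\gamma k$. The claim follows.

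Let $i\in U^-(t)$. Then $u_i+u_j\le t$ for all $j\in J_i$, so $A_{ij}=0$ whenever $j\in J_i$ and $\Phi_{ij}>3t$. Thus a weight of at least $k-C\delta k$ is carried by the indices $j\in J_i$ with $\Phi_{ij}\le3t$, and there are at most $k+Ctk$ of them. Since $A_{ij}\le1$, at most $Ctk$ of them have $A_{ij}=0$. If $j\in J_i\cap S_i^-(T)$ is not in $U^+(3T)$, then $u_i+u_j<-2T<\Phi_{ij}-\delta_1$, so $A_{ij}=0$. This proves \eqref{eq:step}.

\emph{Step 3: closing an odd cycle.} Put $T_\nu=K^\nu\delta_1$ for $\nu=0,1,2,3$. The constant $K\ge\max(3,K_0)$ will be large, and $c_*$ is then taken so small that $T_3\le t_*/3$. The constants $c,C$ in this step do not depend on $K$. Choose $i\in R$ with $|u_i|=M$. We treat $u_i=M$; the other case follows by reversing the signs in the applications of \eqref{eq:step}. Let
\[
I_0=\Omega_i\setminus U^+(3T_2),\qquad I_1=\Omega_i\cap U^+(3T_2).
\]

First count the ordered couples $(j,l)$ with $l\in I_0$ and $j\in S_i^+(T_1)\cap S_l^-(T_2)$. By Lemma \ref{lem:count}(iii), there are at least $cT_1T_2k|I_0|$. For an upper bound, note that $j\in S_l^-(T_2)$ is equivalent to $l\in S_j^-(T_2)$. By \eqref{eq:step}, at most $CT_0k$ of the indices $j\in S_i^+(T_1)$ are outside $U^-(3T_1)$, and by \eqref{eq:counts} each of these has at most $CT_2k$ partners $l$. There are at most $CT_1k$ other indices $j$, and by \eqref{eq:step} each of them has at most $CT_1k$ partners $l\notin U^+(3T_2)$. Therefore
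\[
cT_1T_2k|I_0|\le C(T_0T_2+T_1^2)k^2,\qquad\text{that is,}\qquad|I_0|\le Ck/K .
\]
For large $K$ it follows that $ck\le|I_1|\le Ck$.

Next count the couples $(l,j)$ with $l\in I_1$ and $j\in S_l^+(T_3)\cap\Omega_i$. Since $\Omega_i\supset S_i^+(t_*)$, Lemma \ref{lem:count}(iii) gives at least $cT_3k^2$ of them. By \eqref{eq:counts}, at most $CT_3k|I_0|\le CT_3k^2/K$ have $j\in I_0$. By \eqref{eq:step}, at most $CT_2k|I_1|\le CT_3k^2/K$ have $j\notin U^-(3T_3)$. For large $K$, some couple is of neither type. Its index $j$ lies in both $U^+(3T_2)$ and $U^-(3T_3)$, so
\[
M-3T_2\le u_j\le-M+3T_3 .
\]
Hence $M\le3K^3\delta_1$, which is the first bound.

\emph{Step 4: the edges.} Let $i\notin\calZ$. For $j\in J_i$ we now know that $|u_j|\le C\delta$. If $u_i\ge0$, then \eqref{eq:rule} gives $A_{ij}=1$ for all $j\in J_i$ with $\Phi_{ij}\le-C\delta$. By \eqref{eq:counts} and \eqref{eq:J},
\[
\sum_j(\bar A_{ij}-A_{ij})_+\le C\delta k+f_i .
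\]
If $u_i<0$, the same reasoning gives this bound for $\sum_j(A_{ij}-\bar A_{ij})_+$. Since $\sum_j(A_{ij}-\bar A_{ij})=O(\delta k)$, in both cases
\[
\kappa_i\le C\delta+2f_i/k .
\]
This proves the second bound. By \eqref{eq:forest}, $f_i\le Ck$ and $n^{-1}\sum_i(f_i/k)^2\le C/k\le C\delta^2$. Finally, $\kappa_i\le C$ on $\calZ$ and $|\calZ|/n\le\gamma^2$. The third bound follows.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:radius}}

\begin{proof}
Apply Lemma \ref{lem:local} and Theorem \ref{thm:pot} to the relaxed problem. Fix $i\notin\calZ$ and let $z_j=(\phi_i+\phi_j-Y_{ij})/h^2$. On short good pairs, $z_j=-\Phi_{ij}+O(\delta)$ by \eqref{eq:red}. On the other good pairs $A_{ij}=0$, so $z_j\le0$ by \eqref{eq:cs}. At most $2\gamma k$ indices remain.

Put $g=(1-2^{-2/d})p^{-2/d}$. For $t$ in a small fixed neighborhood of $g(x_i)$, Lemma \ref{lem:count}(ii) gives
\[
\#\{j\ne i:z_j\ge t\}=k\big[(1-t\,p(x_i)^{2/d})^{d/2}+O(\delta)\big].
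\]
The main term in brackets equals $1/2$ at $t=g(x_i)$, and its derivative there is bounded away from zero. Hence $s_i/h^2=g(x_i)+O(\delta)$.

Since $|\calZ|<k$, we get $s_-/h^2\ge\min g-C\delta$. At least $2k$ samples lie within $Ch$ of a minimizer of $g$, where $\nabla g=0$, and at these samples $g\le\min g+Ch^2$. So $s_-/h^2=\min g+O(\delta)$. In the same way, $s_+/h^2=\max g+O(\delta)$. The truncation therefore puts every $s_i$ in $[ch^2,Ch^2]$, and it moves $s_i$ by $O(\delta h^2)$ when $i\notin\calZ$.
\end{proof}

\subsection{Proofs in Section \ref{sec:conv}}

By Lemma \ref{lem:radius}, $cA_{ij}\le W_{ij}\le CA_{ij}$ for all pairs.

\subsubsection{Averaging over cells}

Partition $\calM$ into the Voronoi cells $Q$ of a deterministic maximal $c_0h$-separated set. Each cell has measure of order $h^d$. On $E_{(1)}$, it contains at most $Ck$ samples, and the set $R_Q=\{i\in R:x_i\in Q\}$ has at least $ck$ elements. Write $Q\approx Q'$ if the two cells are within distance $\Lambda h$ of each other.

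For $v\in\R^n$, let $v_Q$ be the mean of $v$ over $R_Q$, and let $V$ be the function equal to $v_Q$ on each $Q$. Put $o_Q=\max_{Q'\approx Q}|v_Q-v_{Q'}|$, and write $o_i=o_Q$ when $x_i\in Q$. Finally, define
\[
e_i=\big(v_i-V(x_i)\big)\one\{i\notin\calZ\},\qquad v_i'=V(x_i)+e_i .
\]
Thus $v'=v$ outside $\calZ$.

\begin{lemma}\label{lem:cells}
Under (A1)--(A3) and on $E_{(1)}$, for every $v\in\R^n$,
\[
h^d\sum_Qv_Q^2\le C\|v\|_n^2,\qquad
\|e\|_n^2+h^d\sum_Qo_Q^2\le Ch^2\calE(v,v),\qquad
\|v-v'\|_n\le C(h+\gamma)\|v\|_\calE .
\]
\end{lemma}

\begin{proof}
The first bound is Jensen's inequality. Let $g_i=\sum_jA_{ij}(v_i-v_j)^2$, so that $(nk)^{-1}\sum_ig_i\le Ch^2\calE(v,v)$.

Suppose that the centers of $Q$ and $Q'$ are at most $3c_0h$ apart; we allow $Q=Q'$. All pairs in $Q\cup Q'$ are then edges of $\bar A$. For $i\in R_Q$ and $l\in R_{Q'}$ we have $\kappa_i,\kappa_l\le C\delta$. So at least $ck$ indices $j\in R_Q$ satisfy both $A_{ij}\ge1/2$ and $A_{lj}\ge1/2$. Averaging over these $j$ gives $(v_i-v_l)^2\le C(g_i+g_l)/k$, and hence
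\[
\sum_{i\in R_Q}e_i^2+k(v_Q-v_{Q'})^2\le\frac Ck\sum_{i\in R_Q\cup R_{Q'}}g_i .
\]
Any two cells $Q\approx Q'$ are joined, along a geodesic, by a bounded number of such steps, and each step is used a bounded number of times. Summing gives the second bound, with $e$ restricted to $R$.

Now let $i\notin R\cup\calZ$. By Lemma \ref{lem:local} and Theorem \ref{thm:pot}, the short pairs $ij$ with $j\in R$ carry weight at least $k/2$. For each of them, $|e_i|\le|v_i-v_j|+|e_j|+o_i$. Therefore
\[
e_i^2\le\frac Ck\Big(g_i+\sum_{j\in R}A_{ij}e_j^2\Big)+Co_i^2 .
\]
Sum over $i$ and use that the column sums of $A$ are at most $2k$. This completes the second bound.

For $i\in\calZ$, a weight of at least $k/2$ goes outside $\calZ$, so $v_i^2\le\frac4k\big(g_i+\sum_jv_j^2\big)$. Summing over $\calZ$ gives $\|v\one_\calZ\|_n^2\le Ch^2\calE(v,v)+4\gamma^2\|v\|_n^2$. Also $\|V\one_\calZ\|_n^2\le(\gamma^2k/n)\max_Qv_Q^2\le C\gamma^2\|v\|_n^2$. These two estimates give the third bound.
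\end{proof}

\subsubsection{Proof of Proposition \ref{prop:cons}}

\begin{proof}
Let $\bar L$ and $\bar\calE$ be defined like $\hat L$ and $\calE$, with $\bar W$ in place of $W$. Put
\[
H_{QQ'}(x,y)=\bar W(x,y)\big(f(x)-f(y)\big)\one_Q(x)\one_{Q'}(y).
\]
This function is $O(h)$, and it vanishes unless $Q\approx Q'$. Let $E_f$ be the event that, for all $i$, $Q$ and $Q'$,
\begin{align}
|(\bar Lf)_i-\calL_\alpha f(x_i)|&\le C\delta_0/h,\label{eq:c1}\\
\Big|\sum_{i,j}H_{QQ'}(x_i,x_j)-n^2\iint H_{QQ'}\,d\mu\,d\mu\Big|&\le C\delta_0hk^2,\label{eq:c2}\\
\Big|\frac1n\sum_{x_i\in Q}g(x_i)-\int_Qg\,d\mu\Big|&\le C\delta_0h^d\quad\text{for }g\in\{f,\calL_\alpha f\}.\label{eq:c3}
\end{align}
The bounds \eqref{eq:c1} and \eqref{eq:c3} follow from \eqref{eq:bern} and Lemma \ref{lem:pop}(ii). For \eqref{eq:c2}, apply \eqref{eq:bern} first to the sum over $j$ for each fixed $i$, and then to the functions $\one_Q$ and $x\mapsto h^{-d-1}\int H_{QQ'}(x,y)\,d\mu(y)$. A union bound gives $\Prob(E_f)\ge1-n^{-10}$.

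\emph{Step 1: removing the corrupted edges.} Let $W'$ equal $W$ on the short pairs disjoint from $\calZ$ and vanish elsewhere, and let $\calE'$ be its form. By Lemma \ref{lem:local}, $W-W'$ is supported on $\calB$ and on the pairs that meet $\calZ$. Hence
\[
\sum_{i,j}(W-W')_{ij}(f_i-f_j)^2\le C\Big(h^2\sum_{\calB}\ell_{ij}+|\calZ|k\Big)\le C\gamma^2nkh^2,
\]
where we used $k=\omega_dnh^d\le Cnh^2$. Since $0\le W-W'\le W$ and $\calE'(f,v)=\calE'(f,v')$, the Cauchy--Schwarz inequality gives
\[
|\calE(f,v)-\calE'(f,v')|\le C\gamma\|v\|_\calE .
\]

\emph{Step 2: passing to $\bar W$.} Let $\kappa_i'=k^{-1}\sum_j|W'_{ij}-\bar W_{ij}|$. By Lemma \ref{lem:radius}, $\kappa_i'\le C(\kappa_i+\delta)$ for $i\notin\calZ$, and $\kappa_i'\le C$ for $i\in\calZ$. Theorem \ref{thm:pot} then gives $\|\kappa'\|_n\le C\delta$. Both matrices are supported on short pairs, on which $|f_i-f_j|\le Ch$ and $|v_i'-v_j'|\le|e_i|+|e_j|+o_i$. By Lemma \ref{lem:cells},
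\[
|\calE'(f,v')-\bar\calE(f,v')|\le\frac C{nh}\sum_i\kappa_i'(|e_i|+o_i)\le C\delta\|v\|_\calE .
\]

\emph{Step 3: the explicit graph.} We use $v'=V+e$. By \eqref{eq:c1} and Lemma \ref{lem:cells},
\[
|\bar\calE(f,e)-\langle\calL_\alpha f,e\rangle_n|\le C\delta_0\|v\|_\calE .
\]
For the piecewise constant part,
\[
\bar\calE(f,V)=\frac{d+2}{nkh^2}\sum_{Q\approx Q'}(v_Q-v_{Q'})\sum_{i,j}H_{QQ'}(x_i,x_j).
\]
By \eqref{eq:c2}, replacing the inner sums by integrals costs at most $C\delta_0h^{d-1}\sum_Qo_Q\le C\delta_0\|v\|_\calE$, because there are $O(h^{-d})$ cells. By symmetry and Lemma \ref{lem:pop}(ii), the resulting expression equals $\int(\calL_\alpha f+O(h^2))V\,d\mu$. By \eqref{eq:c3}, this is $\langle\calL_\alpha f,V\rangle_n+O(\delta_0\|v\|_n)$.

Finally, $v-v'$ is supported on $\calZ$, so
\[
|\langle\calL_\alpha f,v-v'\rangle_n|\le C(|\calZ|/n)^{1/2}\|v-v'\|_n\le C\gamma\|v\|_\calE .
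\]
Adding the estimates proves the proposition.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:spec}}

\begin{proof}
Choose $l_1$ with $\lambda_{l_1}>\lambda_{l_0}$. Let $J\ge l_1$ be an integer, to be fixed below in terms of $(\calM,p,l_0)$. We work on the intersection of $E_{(1)}$, the events $E_{\psi_1},\dots,E_{\psi_J}$, and the event that the Gram matrix of $\psi_1,\dots,\psi_J$ for $\langle\cdot,\cdot\rangle_n$ is $I+O(\delta_0)$. The last event has probability at least $1-n^{-10}$ by Hoeffding's inequality. For small $c_*$, the intersection has probability at least $1-n^{-9}$. Let $\Psi\subset\R^n$ be the span of the sampled functions $\psi_1,\dots,\psi_J$.

\emph{Step 1: vectors orthogonal to $\Psi$ have large energy.} Let $(\chi_Q)$ be a partition of unity with $|\nabla\chi_Q|\le C/h$, where $\chi_Q$ is supported within $2c_0h$ of the center of $Q$. Put $\tilde V=\sum_Qv_Q\chi_Q$. On $Q$ we have $|\tilde V-V|+h|\nabla\tilde V|\le Co_Q$. By Lemma \ref{lem:cells},
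\[
\|\tilde V-V\|_{L^2(\mu)}\le Ch\|v\|_\calE,\qquad\|\nabla\tilde V\|_{L^2(\mu)}\le C\|v\|_\calE .
\]
So the component of $V$ orthogonal to $\psi_1,\dots,\psi_J$ in $L^2(\mu)$ has norm at most $C(h+\lambda_{J+1}^{-1/2})\|v\|_\calE$.

If $v\perp\Psi$, then \eqref{eq:c3} and Lemma \ref{lem:cells} give $|\int V\psi_l\,d\mu|\le C_J(h+\delta)\|v\|_\calE$ for $l\le J$. Moreover, $\|v\|_n\le C\|V\|_{L^2(\mu)}+C(h+\gamma)\|v\|_\calE$. Combining these bounds,
\[
\|v\|_n\le\big(C\lambda_{J+1}^{-1/2}+C_J(h+\delta)\big)\|v\|_\calE\qquad(v\perp\Psi),
\]
where $C$ does not depend on $J$. Recall that $h\le\sqrt\delta$. Fix $J$ large, and then $c_*$ small, so that
\begin{equation}\label{eq:gap}
\|v\|_\calE^2\ge(2+\lambda_{l_1})\|v\|_n^2\qquad(v\perp\Psi).
\end{equation}

\emph{Step 2: eigenvalues.} Proposition \ref{prop:cons} with $f=v=\psi_l$ shows that $\|\psi_l\|_\calE\le C$ for $l\le J$. It then shows that the matrix of $\calE$ in the basis $\psi_1,\dots,\psi_J$ is $\mathrm{diag}(\lambda_1,\dots,\lambda_J)+O(\delta)$. For $f\in\Psi$ and $v\perp\Psi$, it also gives $|\calE(f,v)|\le C\delta\|f\|_\calE\|v\|_\calE$. Hence
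\[
\|f+v\|_\calE^2=(1+O(\delta))\big(\|f\|_\calE^2+\|v\|_\calE^2\big).
\]
By \eqref{eq:gap}, the lowest $l_1$ eigenvalues of the block-diagonal form on the right are $1+\lambda_l+O(\delta)$. The min-max principle gives $\hat\lambda_l=\lambda_l+O(\delta)$ for $l\le l_1$.

\emph{Step 3: eigenvectors.} Fix $l\le l_0$ and let $\mathcal I=\{j:\lambda_j=\lambda_l\}$. Let $\Pi$ be the orthogonal projection onto the span of the $\hat\psi_j$ with $j\in\mathcal I$. By Step 2 and the choice of $l_1$, we have $|\hat\lambda_\nu-\lambda_l|\ge c(1+\hat\lambda_\nu)$ for all $\nu\notin\mathcal I$. For $j\in\mathcal I$, Proposition \ref{prop:cons} says that
\[
\sum_\nu\frac{(\hat\lambda_\nu-\lambda_l)^2}{1+\hat\lambda_\nu}\,\langle\psi_j,\hat\psi_\nu\rangle_n^2\le C\delta^2 .
\]
Hence $\|\psi_j-\Pi\psi_j\|_\calE\le C\delta$. The vectors $\Pi\psi_j$, $j\in\mathcal I$, have Gram matrix $I+O(\delta)$, so they form a basis of the range of $\Pi$. Thus $\hat\psi_l=\sum_{j\in\mathcal I}b_j\Pi\psi_j$ with $|b|=1+O(\delta)$. The function $\psi=|b|^{-1}\sum_jb_j\psi_j$ satisfies \eqref{eq:main}.
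\end{proof}

\subsection{Proofs in Section \ref{sec:noise}}

\begin{proof}[Proof of Corollary \ref{cor:adv}]
Put $\gamma=\varepsilon_z/h^2+(2N/k^2)^{1/3}$; the case $\gamma=0$ is immediate. Every pair with $|r_{ij}|>\gamma h^2\ell_{ij}$ is among the $N$ exceptional pairs. Let $\calZ$ be the set of indices that belong to more than $\gamma k$ exceptional pairs. Then $|\calZ|\le2N/(\gamma k)\le\gamma^2k$. Since $k\le Cnh^2$ and $\gamma$ is small,
\[
\sum_\calB\ell_{ij}\le CN/h^2\le C\gamma^3k^2/h^2\le C\gamma^3nk\le\gamma^2nk .
\]
So $Y$ is $\gamma$-admissible, and Theorem \ref{thm:spec} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prob}]
Apply Corollary \ref{cor:adv} with $\varepsilon_z=\vartheta$. Markov's inequality gives $N=O_P(\vartheta n^2)$. Also $\vartheta/h^2\le C\vartheta n^2/k^2$, and the right-hand side tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mom}]
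For a large fixed $B$, let $\gamma=B\big((\tau/h^2)^{q/(q+2)}+\sqrt{\log n/k}\big)$ and $\calZ=\emptyset$. Then
\[
\Prob(ij\in\calB\mid x_i,\xi_i,x_j)\le\Big(\frac{\tau}{\gamma h^2\ell_{ij}}\Big)^q\le B^{-q-2}\gamma^2\ell_{ij}^{-q}.
\]
Since $2(q-1)>d$, we have $\E[\ell_{ij}^{1-q}\mid x_i]\le Ch^d$. Therefore $\E\sum_\calB\ell_{ij}\le CB^{-q-2}\gamma^2nk$, and the last condition of Definition \ref{def:adm} fails with probability at most $CB^{-q-2}$.

Given $(x_i,\xi_i)$, the number of pairs of $\calB$ that contain $i$ is binomial, with mean at most $C\gamma^2k\le\gamma k/6$ for large $n$. It exceeds $\gamma k$ with probability at most $2^{-\gamma k}\le2^{-B\log n}$. After a union bound over $i$, the matrix $Y$ is $\gamma$-admissible with probability at least $1-CB^{-q-2}-o(1)$. Apply Theorem \ref{thm:spec}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
Here $r_{ij}=-2\xi_i^T\xi_j$, which is nonzero with probability at most $1/m_1$. The first claim is Corollary \ref{cor:prob} with $\vartheta=1/m_1$.

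Group the indices into $2m_1+1$ classes according to the value of $\xi_i$. By Chernoff's bound, with probability tending to one, each class with $\xi_i\ne0$ has between $10$ and $\sqrt n$ elements, and the class with $\xi_i=0$ has at least $(1-\mu(U))n/2$. Let $D_0=\mathrm{diam}\,\calM$. Within a class $Y_{ij}\le D_0^2$, and between classes $Y_{ij}\ge\sigma^2$.

(i) Put $b=e^{D_0^2/4\epsilon}$ and $\beta=e^{-\sigma^2/4\epsilon}$. For large $n$ we have $b^2\beta\le n^{-4/\epsilon}$ for all $\epsilon$. Let $i$ maximize $\eta_i$. Every other member $j$ of its class satisfies $G_{ij}\le2$, so $\eta_i\eta_j\le2b$. The total weight from such a $j$ to the other classes is therefore at most $2nb\beta\le1/4$.

There are at least nine such $j$, so one of them has $G_{ij}\le2/9$. Its row sum is at least $1/2$, so a third member $j'$ of the class has $G_{jj'}\ge1/(36n)$. On the other hand, $G_{jj'}\le\eta_j\eta_{j'}\le4b^2/\eta_i^2$. Thus $\eta_i^2\le144nb^2$, and every entry of $G$ between two classes is at most $144nb^2\beta$. On the $(2m_1+1)$-dimensional space of vectors that are constant on each class, the Rayleigh quotient of $\epsilon^{-1}(D(G)-G)$ is then at most
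\[
288\,n^2\epsilon^{-1}n^{-4/\epsilon}\le288\,n^{-2}.
\]
The min-max principle proves (i).

(ii) Let $x_i\in U$. The squared distance from $\tilde x_i$ to an uncorrupted sample is at most $\sigma^2+D_0^2$. Its squared distance to a corrupted sample of another class is at least $2\sigma^2$, which is larger for large $n$. There are more than $k$ uncorrupted samples. So all of the $k$ nearest neighbors of $\tilde x_i$, apart from at most $\sqrt n\le k/2$ members of its own class, are uncorrupted, and these have $x_j\notin U$.
\end{proof}

\end{document}
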